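# Stationary Points of Continuous Semi-Implicit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous semi-implicit models (CoSIM) distill a diffusion model by alternating between a generator and a regularized critic. Yu et al. (2025) proved that, for regularization strength $\lambda\ge0$, the global solutions of the nested problem minimize the Fisher divergence. Gradient training only seeks stationary points, however, and the settings used by CoSIM and by Score Identity Distillation (SiD) have $\lambda<0$. In this paper, we prove that every stationary generator either reproduces the data law or is supported on a proper analytic subset. For $\lambda\ge-\frac12$ this holds under any noise schedule, and the threshold is sharp. For bounded data and generators it holds for every $\lambda>-1$, provided the lowest noise level is isolated. This includes the regime where the nested objective is a negative multiple of the Fisher divergence. For arbitrary generator families and $\lambda>-\frac12$, we show that the worst approximation ratio of a Nash equilibrium is exactly $(1+\lambda)^2/(1+2\lambda)$.

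## 1. Introduction

Score-based distillation fits a generator by comparing the scores of its noised output with those of a diffusion model. Since the generator's score is intractable, it is learned by a second network, the critic. Yu & Zhang (2023) formulated semi-implicit score matching as a zero-sum game whose Nash equilibria minimize the Fisher divergence. SiD (Zhou et al., 2024) obtains better samples by raising a coefficient $\alpha$ in the generator loss above its zero-sum value $\frac12$.

Yu et al. (2025) interpret such changes through a regularization of the critic, with strength $\lambda$. Their Theorem 3.1 states that, at a fixed noise level and for $\lambda\ge0$, the two-stage problem is equivalent to Fisher divergence minimization. The proof substitutes the optimal critic into the generator loss and minimizes globally. This leaves two gaps. First, the algorithm holds the critic fixed during each generator step, so it does not descend the substituted loss. Second, the CoSIM experiments use $\lambda=-\frac16$, and SiD with $\alpha=1.2$ has $\lambda=-\frac7{12}$. In the latter case, minimizing the substituted loss would maximize the Fisher divergence.

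Later work clarifies the update direction. Kornilov et al. (2026) extend the zero-sum formulation to general matching models and show that only $\alpha=\frac12$ gives SiD the true gradient. Wu et al. (2026) examine how $\alpha$ changes the direction of one iteration. Fixed points are better understood for other training rules. A vanishing Gaussian drifting field identifies the target (Lai et al., 2026), and local and stability results are available (Kazanskii et al., 2026; Lee & Chun, 2026). Kim et al. (2026) treat noise-averaged KL objectives by convexity, and No et al. (2021) rule out spurious stationary points for infinitely wide WGAN generators. These arguments use a score difference or the gradient of a discrepancy, and they do not cover the CoSIM update with $\lambda\ne0$.

We strengthen the theorem of Yu et al. (2025) from global solutions to first-order stationary points, and from $\lambda\ge0$ to the whole range $\lambda>-1$ in which the critic's problem is well posed (Theorem 3.2). The main difficulty is $\lambda<-\frac12$, where the generator loss can prefer a wrong law to the data. We handle it by continuing the loss to complex arguments. We also find the exact cost of $\lambda\neq0$ for restricted generator families (Theorem 3.4), and we prove stability under gradient and critic errors (Proposition 3.6).

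## 2. Background

### 2.1. Diffusion Models

A forward process perturbs a clean sample $y\in\mathbb R^d$ to $a(s)y+\sigma(s)\epsilon$. We divide by $a(s)$ and use the noise variance as time, so that the perturbed sample is $y+\sqrt s\,\epsilon$. This only changes the weights in the losses below.

Let $\gamma_s$ be the density of $\mathcal N(0,sI)$, and let $P_sf=\gamma_s*f$. For the data law $\nu$ and a generated law $\mu$, write
$$
p_s=\gamma_s*\nu,\qquad q_s=\gamma_s*\mu,\qquad \delta^\mu_s=\nabla\log p_s-\nabla\log q_s .
$$
All laws are assumed to have finite second moments. A *schedule* is a nonzero finite measure $w$ with compact support in $(0,\infty)$. Its lowest noise level is $s_0=\min\operatorname{supp}w$. We set
$$
\langle u,v\rangle_\mu=\iint u_s\cdot v_s\,q_s\,dx\,w(ds),\qquad \mathrm{FI}(\mu\|\nu)=\|\delta^\mu\|_\mu^2 .
$$
Then $\mathrm{FI}(\nu\|\mu)=\|\delta^\mu\|^2_\nu$. Gaussian convolution is injective, so each of these divergences vanishes only when $\mu=\nu$.

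### 2.2. Semi-Implicit Models and Two-Stage Training

**The training objectives.** Fix the starting time $t$ of the CoSIM transition kernel. The generator $G$ maps a noisy sample $z$ at time $t$ to a clean sample with law $\mu$. A critic is a measurable field $v_s(x)$ with $|v_s(x)|\le C(1+|x|)$ for some $C$. The loss assigned to a generated point $y$ is
$$
\Phi_v(y)=\int\mathbb E_{x\sim\mathcal N(y,sI)}\Big[v_s(x)\cdot\Big(\nabla\log p_s(x)+\frac{x-y}{s}\Big)-\alpha|v_s(x)|^2\Big]w(ds).\tag{1}
$$
The denoising identity $\mathbb E[(y-x)/s\mid x]=\nabla\log q_s(x)$ gives
$$
\mathcal L(\mu,v):=\int\Phi_v\,d\mu=\langle v,\delta^\mu\rangle_\mu-\alpha\|v\|_\mu^2 .
$$
The two stages of Yu et al. (2025) are
$$
\min_G\ \mathcal L(\mu,v),\qquad\qquad \min_v\ -\mathcal L(\mu,v)+\lambda\alpha\|v\|_\mu^2 .\tag{2}
$$
Throughout, $\alpha>0$ and $\lambda>-1$. The second problem is then a strictly convex quadratic, whose only stationary point is
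$$
v^\mu=\beta\delta^\mu,\qquad \beta=\frac1{2\alpha(1+\lambda)} .
$$
We also write $\kappa=\alpha\beta=\frac1{2(1+\lambda)}$. Thus $\lambda\ge-\frac12$ means $\kappa\le1$.

**The nested problem.** Substituting $v^\mu$ into the generator loss gives
$$
\mathcal L(\mu,v^\mu)=\beta(1-\kappa)\,\mathrm{FI}(\mu\|\nu).\tag{3}
$$
This is the identity behind the theorem of Yu et al. (2025). Its coefficient is positive exactly when $\lambda>-\frac12$.

## 3. Equilibria of the Two-Stage Problem

### 3.1. Stationary Generators

With the critic held fixed, the derivative of the generator loss along a bounded perturbation $H$ of $G$ is $\mathbb E[\nabla\Phi_v(G(z))\cdot H(z)]$. Requiring it to vanish for all $H$ gives the following notion.

**Definition 3.1.** A law $\mu$ is *stationary* if $\nabla\Phi_{v^\mu}=0$ holds $\mu$-almost everywhere. It is *collapsed* if its support lies in the zero set of a real-analytic function on $\mathbb R^d$ that is not identically zero.

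The data law is always stationary, since $v^\nu=0$. The support of a collapsed law has Lebesgue measure zero. In particular, a $C^1$ generator is not collapsed if its Jacobian is invertible at a single point.

**Theorem 3.2 (Exact or collapsed).** *Let $\alpha>0$ and $\lambda>-1$, and let $\mu$ be stationary. Suppose that one of the following holds:*

*(a) $\lambda\ge-\frac12$;*

*(b) $\mu$ and $\nu$ have compact support, and $s_0$ is an isolated point of $\operatorname{supp}w$.*

*Then $\mu=\nu$, or $\mu$ is collapsed.*

The schedule condition in (b) holds for a single noise level, which is the setting of Theorem 3.1 of Yu et al. (2025). It also holds for every finite schedule, and for any schedule to which one lower level is added with arbitrarily small weight. Neither part assumes a density or a functional inequality for the data.

In both parts, analyticity shows that $\Phi_{v^\mu}$ is constant unless $\mu$ is collapsed. Part (a) then follows by comparing the losses of $\mu$ and $\nu$. For part (b), we show that the loss integrand at the lowest level extends to an entire function. It is built from logarithmic derivatives, which forces it to be a polynomial, and its behavior at infinity forces it to be constant. Integrating against $q_{s_0}^{\kappa}p_{s_0}^{1-\kappa}$ and against $p_{s_0}$ then identifies $\mu$. The proof is in Appendix A.2.

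**Proposition 3.3 (Sharpness).** *The following hold for every schedule, every $d$ and every $\alpha>0$.*

*(i) Let $\lambda<-\frac12$ and $\nu=\mathcal N(0,cI)$ with $c\ge0$. Then $\mathcal N(0,\tau I)$ is stationary for some $\tau>c$.*

*(ii) If $\nu$ is symmetric about the origin, then the point mass at the origin is stationary for every $\lambda$.*

*(iii) If $\lambda<-\frac12$, there are two-point laws $\mu\ne\nu$ with $\mathcal L(\mu,v^\mu)<\mathcal L(\nu,v^\mu)$.*

By (i), the threshold in (a) is exact. The case $c=0$ shows that (b) needs a bounded generator even when the data are bounded. By (ii), the collapsed alternative cannot be removed. By (iii), the comparison that proves (a) fails in the setting of (b). See Appendix A.3 for the proof.

### 3.2. Error Bound for Restricted Generators

We now let the generator range over an arbitrary nonempty family $\mathcal Q$ of laws, and put $\mathrm{FI}_*=\inf_{\mu'\in\mathcal Q}\mathrm{FI}(\mu'\|\nu)$. Consider a pair $(\mu,v)$ with $\mu\in\mathcal Q$ and
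$$
\|v-v^\mu\|_\mu\le\varepsilon_{\rm f},\qquad \mathcal L(\mu,v)\le\inf_{\mu'\in\mathcal Q}\mathcal L(\mu',v)+\varepsilon_{\rm g}.\tag{4}
$$
The Nash equilibria of (2) are the pairs with $\varepsilon_{\rm f}=\varepsilon_{\rm g}=0$.

**Theorem 3.4 (Exact approximation ratio).** *Let $\lambda>-\frac12$, and set $\eta=\frac{|\lambda|}{1+\lambda}$ and $\Gamma_\lambda=\frac{(1+\lambda)^2}{1+2\lambda}$. Every pair satisfying (4) obeys*
$$
\sqrt{\mathrm{FI}(\mu\|\nu)}\le\sqrt{\Gamma_\lambda\,(\mathrm{FI}_*+4\alpha\varepsilon_{\rm g})}+\frac{2\alpha\varepsilon_{\rm f}}{1-\eta}.\tag{5}
$$
*If $\lambda\ge0$, it also obeys*
$$
\mathrm{FI}(\mu\|\nu)\le(1+\lambda)(\mathrm{FI}_*+4\alpha\varepsilon_{\rm g})+4\alpha^2(1+\lambda)^2\varepsilon_{\rm f}^2 .\tag{6}
$$
*Conversely, for every schedule and every $0<\Gamma<\Gamma_\lambda$, there are a two-point law $\nu$, a convex family $\mathcal Q$ and a Nash equilibrium with $\mathrm{FI}(\mu\|\nu)>\Gamma\,\mathrm{FI}_*$. For $\lambda\le-\frac12$, such examples exist for every $\Gamma>0$.*

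Since $\Gamma_\lambda>1$ unless $\lambda=0$, the unbiasedness in Theorem 3.1 of Yu et al. (2025) holds for the nested problem but not for Nash equilibria in general families. Theorem 3.4 gives the optimal replacement.

The upper bounds also hold, with $\varepsilon_{\rm g}=0$, for the inexact nested minimizer in their Proposition 3.4. The bound proved there is $(1+\lambda)^2\mathrm{FI}_*+2\alpha^2(1+\lambda)^2(2+\lambda)\varepsilon_{\rm f}^2$, so (6) improves both coefficients for $\lambda>0$. At $\lambda=0$ and $\alpha=\frac12$ it recovers Proposition 1 of Yu & Zhang (2023). The upper bounds follow the pattern of smoothness arguments for the price of anarchy (Roughgarden, 2015). The proof is in Appendix A.4.

### 3.3. Approximate Stationarity

Training ends with a small gradient and an imperfect critic. To cover this case we quantify the absence of collapse. Let $B_R$ be the closed ball of radius $R$ about the origin, and let $|E|$ denote Lebesgue measure.

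**Assumption 3.5.** The laws $\mu$ and $\nu$ are supported in $B_R$, and $|v_s(x)|\le2\beta R/s$. For some $b>0$ and some Borel set $E\subset B_R$ with $|E|\ge b$, we have $\mu(dy)\ge b\,\mathbf 1_E(y)\,dy$.

The exact critic satisfies this bound on $v$, so enforcing it by clipping cannot increase the critic error.

**Proposition 3.6 (Stability).** *Suppose Assumption 3.5 holds, $\|v-v^\mu\|_\mu\le\varepsilon_{\rm f}$, and $\int|\nabla\Phi_v|^2d\mu\le\varepsilon^2$ with $0<\varepsilon\le1$.*

*(i) If $\lambda\ge-\frac12$, or if $s_0$ is isolated in $\operatorname{supp}w$, then $W_2(\mu,\nu)\le\omega(\varepsilon+\varepsilon_{\rm f})$ for a function $\omega$ with $\omega(0+)=0$.*

*(ii) If $\lambda>-\frac12$, then $\mathrm{FI}(\mu\|\nu)\le C_\vartheta(\varepsilon^\vartheta+\varepsilon_{\rm f}^2)$ for every $\vartheta\in(0,1)$.*

*Apart from $\vartheta$, the function $\omega$ and the constant $C_\vartheta$ depend only on $d,R,b,w,\alpha,\lambda$.*

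In particular, under the conditions of (i), any sequence of iterates that satisfies Assumption 3.5 with fixed $R$ and $b$ converges to the data law when its gradient and critic errors tend to zero. The proof is in Appendix A.5.

## 4. Examples

Table 1 applies the results to published settings. Only the first row satisfies the hypothesis $\lambda\ge0$ of Yu et al. (2025).

*Table 1. Published hyperparameters and the resulting guarantees.*

| Method | $\alpha$ | $\alpha(1+\lambda)$ | $\lambda$ | Part of Theorem 3.2 | Worst Nash ratio |
|---|---|---|---|---|---|
| Zero-sum score matching | 0.5 | 0.5 | $0$ | (a) | $1$ |
| CoSIM, default | 1.2 | 1 | $-1/6$ | (a) | $25/24$ |
| CoSIM, ablation | 1.2 | 0.75 | $-3/8$ | (a) | $25/16$ |
| SiD | 1 | 0.5 | $-1/2$ | (a) | $\infty$ |
| SiD | 1.2 | 0.5 | $-7/12$ | (b) | $\infty$ |

In the last row, at a single noise level $s$, the spurious Gaussian of Proposition 3.3 has $\tau+s=6(c+s)$. Its noised variance is six times too large.

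## 5. Conclusion

We showed that stationary generators of the CoSIM game are exact or collapsed for all $\lambda\ge-\frac12$, and for all $\lambda>-1$ when the laws are bounded and the lowest noise level is isolated. We also determined the worst approximation ratio of its Nash equilibria, which is $25/24$ at the default CoSIM setting.

**Limitations.** We use population losses, the exact teacher score and deterministic time weights. Stationarity is taken in function space, and we do not prove that gradient training reaches it or avoids collapse. The constants in Proposition 3.6 depend on the dimension, and $\omega$ is not explicit. For bounded laws and $\lambda<-\frac12$, we leave open the case where $s_0$ is not isolated, which includes purely continuous schedules.

## A. Theoretical Results

### A.1. Preliminaries

**Growth of scores.** Let $m_s^\mu(x)$ and $\Sigma_s^\mu(x)$ be the mean and covariance of $y\sim\mu$ given $y+\sqrt s\,\epsilon=x$. Differentiation gives
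$$
\nabla\log q_s=(m_s^\mu-x)/s,\qquad \nabla m^\mu_s=\Sigma_s^\mu/s,\qquad \delta_s^\mu=(m_s^\nu-m_s^\mu)/s .
$$
Two applications of Jensen's inequality give
$$
\exp\frac{\mathbb E[|y-x|^2\mid x]}{2s}\le\Big(\int e^{-|y-x|^2/2s}\mu(dy)\Big)^{-1}\le\exp\frac{\int|y-x|^2\mu(dy)}{2s}.
$$
Hence the scores grow at most linearly and their derivatives at most quadratically, uniformly over $s\in\operatorname{supp}w$. If both laws are supported in $B_R$, then $|\delta_s^\mu|\le2R/s$ and $\operatorname{div}\delta^\mu_s$ is uniformly bounded.

**Analyticity.** For $z\in\mathbb C^d$, the continued Gaussian kernel satisfies
$$
|\gamma_s(x-z)|=\gamma_s(x-\operatorname{Re}z)\,e^{|\operatorname{Im}z|^2/2s}.\tag{7}
$$
So $P_sf$ extends to an entire function whenever $f$ has polynomial growth. The same holds for integrals of such functions against a finite measure in $s$, if the growth bound is uniform and $s$ stays in a compact subset of $(0,\infty)$. We can rewrite (1) as
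$$
\Phi_v(y)=\iint\Big[\frac{v_s(x)\cdot(m_s^\nu(x)-y)}s-\alpha|v_s(x)|^2\Big]\gamma_s(x-y)\,dx\,w(ds).\tag{8}
$$
Therefore $\Phi_v$ is entire. On $\mathbb R^d$, both $\Phi_v$ and $\nabla\Phi_v$ grow at most quadratically, which justifies the derivative used in Section 3.1.

The operator $P_s$ is also injective on continuous functions of polynomial growth. Indeed, $P_sf=0$ gives $e^{-s|\xi|^2/2}\hat f=0$ as a distribution, and hence $\hat f=0$.

**Logarithmic derivatives.** The next lemma is a version of Nevanlinna's lemma on the logarithmic derivative, which Vitter (1977) extended to several variables. We prove the form that we need. Let $\mathbb M_\rho$ denote the average over the torus $\{z\in\mathbb C^d:|z_1|=\dots=|z_d|=\rho\}$.

**Lemma A.1.** *Let $A$ be entire on $\mathbb C^d$ with $A(0)=1$ and $|A(z)|\le e^{c|z|}$, and let $g_j=\partial_jA/A$. There is a constant $C=C(c,d)$ such that, for all $j$ and all $\rho\ge1$,*
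$$
\mathbb M_\rho\log(1+|g_j|+|\partial_jg_j|)\le C\log(2+\rho).
$$

*Proof.* First let $f$ be entire in one variable, with $f(0)\ne0$ and $|f|\le e^K|f(0)|$ on $|\zeta|\le4\rho$. Let $a_1,\dots,a_n$ be its zeros in $|\zeta|\le2\rho$, with multiplicity. Jensen's formula gives $n\le K/\log2$.

Put $h=f/\prod_k(1-\zeta/a_k)$. Each factor has modulus at least one on $|\zeta|=4\rho$, so $|h|\le e^K|h(0)|$ on that disc. Thus $\ell=\log(h/h(0))$ is holomorphic on $|\zeta|\le2\rho$, with $\ell(0)=0$ and $\operatorname{Re}\ell\le K$. The Borel–Carathéodory inequality gives $|\ell|\le6K$ on $|\zeta|\le3\rho/2$. Cauchy's estimates then give $|\ell'|+|\ell''|\le60K$ on $|\zeta|\le\rho$.

For $g=f'/f=\ell'+\sum_k(\zeta-a_k)^{-1}$ and $|\zeta|=\rho$, it follows that
$$
(1+|g|+|g'|)^{1/4}\le(1+60K)^{1/4}+\sum_k\big(|\zeta-a_k|^{-1/4}+|\zeta-a_k|^{-1/2}\big).
$$
Since $|\zeta-a_k|\ge|\sin(\arg\zeta-\arg a_k)|$, the circle average of each summand is at most an absolute constant. By concavity of the logarithm,
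$$
\frac1{2\pi}\int_0^{2\pi}\log(1+|g|+|g'|)(\rho e^{i\varphi})\,d\varphi\le4\log\big(C_0(1+K)\big),\tag{9}
$$
where $C_0$ is absolute.

Now take $j=1$ without loss of generality, and let $z'=(z_2,\dots,z_d)$ range over its torus of radius $\rho$. By subharmonicity in each variable, the average of $\log|A(0,z')|$ is at least $\log|A(0)|=0$. In particular, $A(0,z')\ne0$ almost everywhere. Apply (9) to $f=A(\cdot,z')$ with
$$
K(z')=c(4+\sqrt d)\rho-\log|A(0,z')| .
$$
The average of $K(z')$ is at most $c(4+\sqrt d)\rho$. Averaging (9) over $z'$ and using concavity again proves the lemma. ∎

### A.2. Proof of Theorem 3.2

Suppose that $\mu$ is stationary and not collapsed. Write $\Phi=\Phi_{v^\mu}$ and $\delta_s=\delta_s^\mu$. Each $\partial_j\Phi$ is real-analytic and vanishes on $\operatorname{supp}\mu$, so it vanishes identically. Hence $\Phi$ is constant.

**Part (a).** Since $\delta^\nu=0$, we have $\mathcal L(\nu,v^\mu)=-\beta\kappa\,\mathrm{FI}(\nu\|\mu)$. Combining this with (3) gives, for any two laws,
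$$
\mathcal L(\mu,v^\mu)-\mathcal L(\nu,v^\mu)=\beta\big[(1-\kappa)\,\mathrm{FI}(\mu\|\nu)+\kappa\,\mathrm{FI}(\nu\|\mu)\big].\tag{10}
$$
The left side equals $\int\Phi\,d(\mu-\nu)=0$. As $0<\kappa\le1$, we obtain $\mathrm{FI}(\nu\|\mu)=0$, and so $\mu=\nu$.

**Part (b).** Gaussian integration by parts in (1) gives, again for any two laws,
$$
\Phi=\beta\int P_sF_s\,w(ds),\qquad F_s=\operatorname{div}\delta_s+\delta_s\cdot\nabla\log p_s-\kappa|\delta_s|^2 .\tag{11}
$$
Let both laws be supported in $B_R$. By Appendix A.1,
$$
F_s(x)=s^{-2}\,x\cdot\big(m_s^\mu(x)-m_s^\nu(x)\big)+O(1),\tag{12}
$$
uniformly in $x\in\mathbb R^d$ and $s\in\operatorname{supp}w$. Put $F=F_{s_0}$.

*Step 1: $F$ extends to an entire function.* Since $s_0$ is isolated, $w$ consists of an atom of mass $w_0>0$ at $s_0$ and a measure $w'$, possibly zero, supported in $[s_1,\infty)$ for some $s_1>s_0$. The semigroup property gives
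$$
\Phi/\beta=P_{s_0}\Big[w_0F+\int P_{s-s_0}F_s\,w'(ds)\Big].
$$
The operator $P_{s_0}$ is injective and preserves constants, so the bracket is constant. The integral in it is entire, because $s-s_0\ge s_1-s_0>0$. Hence $F$ has an entire extension, which we also call $F$.

*Step 2: $F$ is a polynomial.* Define
$$
A(z)=\frac{\int e^{(z\cdot y-|y|^2/2)/s_0}\,\mu(dy)}{\int e^{-|y|^2/2s_0}\,\mu(dy)},
$$
and define $B$ in the same way from $\nu$. Both satisfy the hypotheses of Lemma A.1 with $c=R/s_0$. On $\mathbb R^d$,
$$
\nabla\log p_{s_0}=\frac{\nabla B}B-\frac x{s_0},\qquad \delta_{s_0}=\frac{\nabla B}B-\frac{\nabla A}A .
$$
By (11), $F$ is therefore a fixed polynomial in the quantities
$$
z_j,\qquad \frac{\partial_jA}A,\qquad \frac{\partial_jB}B,\qquad \partial_j\frac{\partial_jA}A,\qquad \partial_j\frac{\partial_jB}B .
$$
After multiplication by $A^2B^2$, this is an identity on $\mathbb R^d$ between entire functions. It thus holds at every point of $\mathbb C^d$ where $AB\ne0$. Such points have full measure on each torus, since $\mathbb M_\rho\log|AB|\ge0$. Lemma A.1 now gives
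$$
\mathbb M_\rho\log^+|F|\le C\log(2+\rho)\qquad(\rho\ge1).
$$

By Step 1, $\log^+|F|$ is continuous, nonnegative and subharmonic in each variable. The Poisson kernel of a disc, relative to normalized arc length, is at most $3$ on the concentric disc of half the radius. Applying this in each variable gives
$$
\log^+|F(z)|\le3^dC\log(2+\rho)\qquad\text{whenever }\max_j|z_j|\le\rho/2 .
$$
So $F$ has polynomial growth on $\mathbb C^d$, and Liouville's theorem shows that it is a polynomial.

*Step 3: $F$ is constant.* Fix a unit vector $e$ and let $h_\mu(e)=\max_{y\in\operatorname{supp}\mu}e\cdot y$. For fixed $s$ and $u\in\mathbb R^d$, the posterior at $\rho e+u$ is proportional to $e^{\rho\,e\cdot y/s}$ times a fixed measure with the same support as $\mu$. Hence $e\cdot m_s^\mu(\rho e+u)\to h_\mu(e)$ as $\rho\to\infty$. The same holds for $\nu$, so (12) gives
$$
\frac{F_s(\rho e+u)}\rho\longrightarrow\frac{h_\mu(e)-h_\nu(e)}{s^2}.\tag{13}
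$$
For $\rho\ge1$ the left side is bounded in absolute value by $C(1+|u|)$. Dominated convergence in (11) yields
$$
\frac{\Phi(\rho e)}\rho\longrightarrow\beta\big(h_\mu(e)-h_\nu(e)\big)\int s^{-2}\,w(ds).
$$
Since $\Phi$ is constant, $h_\mu=h_\nu$. By (13), $F(\rho e)=o(\rho)$ for every $e$. Every homogeneous part of $F$ of positive degree must then vanish.

*Step 4: identification.* Drop the subscript $s_0$, and put $\pi_\theta=q^\theta p^{1-\theta}$ for real $\theta$. This choice corresponds to the Hopf–Cole substitution $(q/p)^\theta$. The function $\log(q/p)$ is Lipschitz and $p$ has Gaussian tails, so $\pi_\theta$ has Gaussian tails, even when $\theta>1$. From $\nabla\log\pi_\theta=\nabla\log p-\theta\delta$ we get
$$
\operatorname{div}(\pi_\theta\delta)=\pi_\theta\big(F+(\kappa-\theta)|\delta|^2\big).
$$
The field $\pi_\theta\delta$ and its divergence are integrable, so the divergence integrates to zero. Thus
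$$
\int F\,\pi_\theta\,dx=(\theta-\kappa)\int|\delta|^2\,\pi_\theta\,dx .
$$
Taking $\theta=\kappa$ shows that the constant $F$ is zero. Taking $\theta=0$ then gives $\delta=0$. Hence $q=p$ and $\mu=\nu$. ∎

### A.3. Proof of Proposition 3.3

**(i)** For $\mu=\mathcal N(0,\tau I)$ we have $\delta_s^\mu(x)=-k_sx$, where $k_s=\frac1{c+s}-\frac1{\tau+s}$. By (11),
$$
\Phi_{v^\mu}(y)=\beta J(\tau)|y|^2+\text{const},\qquad J(\tau)=\int k_s\Big(\frac1{c+s}-\kappa k_s\Big)w(ds).
$$
The function $J$ is continuous, and it is positive for $\tau$ slightly above $c$. As $\tau\to\infty$, it tends to $(1-\kappa)\int(c+s)^{-2}w(ds)<0$. So $J$ has a zero $\tau>c$, at which $\Phi_{v^\mu}$ is constant. For a single noise level, this zero satisfies $\tau+s=\frac\kappa{\kappa-1}(c+s)$.

**(ii)** The fields $\delta_s^\mu$ and $\nabla\log p_s$ are odd. By (11), $\Phi_{v^\mu}$ is even, so its gradient vanishes at the origin.

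**(iii)** We give a construction that will also be used in Appendix A.4. Let $[a]$ be the unit mass at $ae_1$. Fix $r,u\in(0,1)$ and $a,b\in\mathbb R$, and set
$$
\nu=r[-M]+(1-r)[M],\qquad \mu=u[-M+a]+(1-u)[M+b],\qquad \mu'=[M+2\kappa b].
$$
Let $M\to\infty$. The following estimates are uniform over $s\in\operatorname{supp}w$, for some $c_1>0$.

On $\{x_1\ge M/2\}$, the posterior means of $\mu$ and $\nu$ are within $O(e^{-c_1M^2})$ of their right atoms. On $\{x_1\le-M/2\}$, the same holds for their left atoms. Up to this error, $\delta_s^\mu=-ae_1/s$ on the left region, while $\delta_s^\mu=-be_1/s$ and $\delta_s^{\mu'}=-2\kappa be_1/s$ on the right region. Each noised atom leaves its own region with probability $O(e^{-c_1M^2})$, and all score differences are $O(M)$ everywhere.

With $W=\int s^{-2}w(ds)$, we conclude that
$$
\begin{aligned}
\mathrm{FI}(\mu\|\nu)&\to W\big(ua^2+(1-u)b^2\big), &\qquad \mathrm{FI}(\nu\|\mu)&\to W\big(ra^2+(1-r)b^2\big),\\
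\mathrm{FI}(\mu'\|\nu)&\to4\kappa^2b^2W, &\qquad \mathcal L(\mu',v^\mu)&\to\beta(2\kappa b^2-\kappa b^2)W=\beta\kappa b^2W .
\end{aligned}\tag{14}
$$
Now take $a=1$, $b=0$, $u=\frac12$ and $r<\frac{\kappa-1}{2\kappa}$. The right side of (10) tends to $\beta W\big(\frac{1-\kappa}2+\kappa r\big)<0$, which proves (iii) for large $M$. ∎

### A.4. Proof of Theorem 3.4

**Upper bounds.** For every law $\mu'$ and every critic $v'$, completing the square gives
$$
4\alpha\,\mathcal L(\mu',v')=\mathrm{FI}(\mu'\|\nu)-\|\delta^{\mu'}-2\alpha v'\|_{\mu'}^2\le\mathrm{FI}(\mu'\|\nu).\tag{15}
$$
Hence (4) implies
$$
4\alpha\,\mathcal L(\mu,v)\le D:=\mathrm{FI}_*+4\alpha\varepsilon_{\rm g}.\tag{16}
$$
By (15), inequality (16) also holds with $\varepsilon_{\rm g}=0$ if $\mu$ minimizes $\mu'\mapsto\mathcal L(\mu',\hat v(\mu'))$ over $\mathcal Q$ for some critic rule $\hat v$, and $v=\hat v(\mu)$. This covers the inexact nested minimizer.

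Put $X=\sqrt{\mathrm{FI}(\mu\|\nu)}$ and $e=2\alpha\varepsilon_{\rm f}$. We have
$$
\delta^\mu-2\alpha v=\frac\lambda{1+\lambda}\,\delta^\mu-2\alpha(v-v^\mu).
$$
So (15) and (16) give
$$
X^2\le D+(\eta X+e)^2 .\tag{17}
$$
For $\lambda>-\frac12$ we have $\eta<1$ and $1-\eta^2=1/\Gamma_\lambda$. Solving the quadratic inequality yields
$$
X\le\frac{\eta e+\sqrt{e^2+(1-\eta^2)D}}{1-\eta^2}\le\frac e{1-\eta}+\sqrt{\Gamma_\lambda D},
$$
which is (5). By convexity, $(\eta X+e)^2\le\eta X^2+e^2/(1-\eta)$. Inserting this into (17) gives $X^2\le D/(1-\eta)+e^2/(1-\eta)^2$. For $\lambda\ge0$ we have $1-\eta=1/(1+\lambda)$, which gives (6).

**Lower bound.** Choose any $S>0$ with $(1-\kappa)S<\kappa$. In the construction of Appendix A.3, take $r=\frac12$ and $b=1$. Choose $u\in(0,1)$ with $1-u<S$, and then $a$ with $ua^2+1-u=S$. By (3) and (14),
$$
\mathcal L(\mu,v^\mu)\to\beta(1-\kappa)SW,\qquad \mathcal L(\mu',v^\mu)\to\beta\kappa W .
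$$
Thus $\mathcal L(\mu,v^\mu)<\mathcal L(\mu',v^\mu)$ for large $M$.

Let $\mathcal Q$ consist of all mixtures of $\mu$ and $\mu'$. Since $\mathcal L(\cdot,v^\mu)$ is linear, $(\mu,v^\mu)$ is a Nash equilibrium. Moreover, $\mathrm{FI}_*\le\mathrm{FI}(\mu'\|\nu)$, and
$$
\frac{\mathrm{FI}(\mu\|\nu)}{\mathrm{FI}(\mu'\|\nu)}\longrightarrow\frac S{4\kappa^2}.
$$
If $\kappa<1$, letting $S$ increase to $\kappa/(1-\kappa)$ makes this limit approach $\frac1{4\kappa(1-\kappa)}=\Gamma_\lambda$. If $\kappa\ge1$, every $S>0$ is allowed, and the limit is arbitrarily large. ∎

### A.5. Proof of Proposition 3.6

**(i)** Suppose the claim fails. Then there are triples $(\mu_n,\nu_n,v_n)$ satisfying Assumption 3.5 with sets $E_n$, for which both errors tend to zero while $W_2(\mu_n,\nu_n)$ stays bounded away from zero. Pass to a subsequence along which $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, and $\mathbf 1_{E_n}\to\chi$ weak-$*$ in $L^\infty(B_R)$.

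On $B_R$, weak convergence implies convergence in $W_2$, so $\mu\ne\nu$. We also have $\mu(dy)\ge b\chi(y)\,dy$ and $\int\chi\ge b$. Hence the support of $\mu$ has positive measure, and $\mu$ is not collapsed.

The posterior means converge pointwise, so the exact critics for $(\mu_n,\nu_n)$ converge pointwise to the exact critic $v^\mu$ for $(\mu,\nu)$. Each density $\gamma_s*\mu_n$ is at least $(2\pi s)^{-d/2}e^{-(|x|+R)^2/2s}$. The critic errors therefore tend to zero in $L^2$ of a fixed measure equivalent to $dx\,w(ds)$. Along a further subsequence, $v_n\to v^\mu$ almost everywhere.

Differentiate (8) in $y$. The critics and posterior means are uniformly bounded, so dominated convergence gives $\nabla\Phi_{v_n}\to\nabla\Phi_{v^\mu}$ uniformly on $B_R$, where $\Phi_{v_n}$ is formed with $\nu_n$. It follows that $\int|\nabla\Phi_{v^\mu}|^2d\mu=0$. So $\mu$ is stationary, which contradicts Theorem 3.2.

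**(ii)** We use the Remez inequality of Brudnyi & Ganzburg (1973). If $V\subset\mathbb R^d$ is a convex body, $E'\subset V$ has positive measure, and $T$ is a real polynomial of degree at most $n$, then
$$
\sup_V|T|\le\big(4d\,|V|/|E'|\big)^n\sup_{E'}|T| .
$$

Fix $j$ and put $f=\partial_j\Phi_v$. By (7), (8) and Cauchy's estimate, $|f(z)|\le Ce^{C|z|^2}$ on $\mathbb C^d$. Let $f_k$ be the homogeneous Taylor term of $f$ of degree $k\ge1$. For $y\in B_R$, Cauchy's estimate for $\zeta\mapsto f(\zeta y)$ on $|\zeta|=\sqrt k$ gives
$$
|f_k(y)|\le Ce^{CR^2k}k^{-k/2}.
$$
So for each $r\in(0,1)$, the Taylor polynomials $T_n$ of $f$ satisfy $\sup_{B_R}|f-T_n|\le C_rr^n$ for all $n\ge0$.

Since $\int_Ef^2\,dy\le\varepsilon^2/b$, Chebyshev's inequality gives a set $E'\subset E$ with $|E'|\ge b/2$ on which $|f|\le2\varepsilon/b$. Put $K=8d|B_R|/b>1$. Applying the Remez inequality to $T_n$ yields
$$
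\sup_{B_R}|f|\le K^n\big(2\varepsilon/b+2C_rr^n\big).
$$
Choose $r=K^{-1/(1-\vartheta)}$ and $n=\lceil\log(1/\varepsilon)/\log(1/r)\rceil$. Then $r^n\le\varepsilon$ and $K^n\le K\varepsilon^{\vartheta-1}$. Hence $\sup_{B_R}|\nabla\Phi_v|\le C\varepsilon^\vartheta$, and
$$
\mathcal L(\mu,v)-\mathcal L(\nu,v)=\int\Phi_v\,d(\mu-\nu)\le2RC\varepsilon^\vartheta .
$$
Thus (4) holds for $\mathcal Q=\{\mu,\nu\}$ with $\varepsilon_{\rm g}=2RC\varepsilon^\vartheta$. This family has $\mathrm{FI}_*=0$, so squaring (5) completes the proof. ∎
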